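# Characterizing the Capacity of Content Routers without Interest Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routers with large caches rarely aggregate Interests, and this has been offered as a reason to dispense with the Pending Interest Table (PIT). We show that the inference fails when the upstream link has a finite rate. We consider one router with independent Poisson requests and a first-come-first-served link with exponential service times and an unlimited buffer. Nothing expires and nothing is retransmitted.

If a fraction $\varepsilon$ of requests are for one-time objects, a large LRU cache with a PIT sustains $1/\varepsilon$ times the link rate. Without a PIT, this factor tends to exactly $1/\sqrt{\varepsilon}$ when the other requests are for a single object (and $\varepsilon\le1/11$). It tends to exactly $2/(1+\varepsilon)$ when they are spread equally over an even number of objects. For Zipf popularity on an infinite catalog and cache size $C$, the factor is $O(C^{(\alpha-1)/2})$ under LRU for exponents $1<\alpha\le1.3$, and it is bounded under FIFO replacement for every $\alpha>1$. In both Zipf cases, there are loads at which a router with a PIT leaves its link almost idle and aggregates a vanishing fraction of Interests, while the backlog of the same router without a PIT diverges almost surely.

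## I. Introduction

In Content-Centric Networking (CCN) and Named Data Networking [1], consumers request named objects by sending *Interests*. A router answers an Interest from its *Content Store* (CS) when it can, and otherwise fetches the object from upstream. Its *Pending Interest Table* (PIT) records the fetches in progress, so that further Interests for the same object are *aggregated* instead of being forwarded.

A PIT is costly to maintain at line rate. Dabirmoghaddam, Dehghan and Garcia-Luna-Aceves [2] therefore asked how many Interests are aggregated, and whether that number justifies the cost. Extending the approximation of Che et al. [3], they found that the aggregated fraction is small and falls as caches grow. They concluded that caching can take the place of aggregation. Dai et al. [4] and Ahmadi et al. [5] refined the analysis and broadened the traffic models, and Atre et al. [6] studied the effect of aggregated requests on latency.

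These works measure what aggregation saves when link delays are given. On a link of finite rate, however, duplicate Interests lengthen the delay, and a longer delay produces more duplicates. The question then becomes *how much load a router can sustain without aggregation*. We call this load, measured in multiples of the link rate, its *capacity*.

Related effects are known. Panju et al. [7] observe that a queue which merges requests from a finite library is stable at every load. Stampedes after the expiry of an object [8] and metastable failures [9], [10] are familiar in practice. Bramson [12] showed that growing oscillations can destabilize underloaded first-come-first-served networks. The closest result is that of Valse, Samani and Jannesari [11] on prefix caches for language-model serving. In their model, a deep queue evicts each private context before its next use, so hits cease and the stability boundary is that of a server with no cache. In a content router, objects are shared, hits never queue, and the boundary can lie strictly between the no-cache and ideal values. We know of no earlier analysis of that boundary.

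Section II sets up the model and proves that, with a PIT, a large cache yields a large capacity while aggregating little. Section III develops a method for proving instability without a PIT. The mechanism is as follows. A stretch of the queue formed while an object was cached contains no Interest for it. When that stretch is served, the object is evicted and cannot return, so its requests fill a new stretch. Serving the new stretch restores the object, and the cycle repeats with a longer queue. Section IV turns this into the following results for cache size $C\to\infty$. Here $\varepsilon$ is the fraction of one-time requests and $p_1$ is the largest popularity.

| Replacement and popularity | Capacity with PIT | Capacity without PIT |
|---|---|---|
| LRU, one popular object, $0<\varepsilon\le1/11$ | $\to1/\varepsilon$ | $\to1/\sqrt\varepsilon$ |
| LRU, an even number of equally popular objects, $\varepsilon>0$ | $\to1/\varepsilon$ | $\to2/(1+\varepsilon)$ |
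| LRU, any law with $0<\varepsilon\le p_1/10$ | $\to1/\varepsilon$ | $\le(1+o(1))/\sqrt{\varepsilon(p_1+\varepsilon)}$ |
| LRU, Zipf with $1<\alpha\le1.3$ | $\Omega(C^{\alpha-1})$ | $O(C^{(\alpha-1)/2})$ |
| FIFO, Zipf with $\alpha>1$ | $\Omega(C^{\alpha-1})$ | $O(1)$ |

For $\varepsilon=1\%$, the first two rows say that a hundredfold caching gain becomes tenfold, or less than twofold. The proofs treat the caches exactly, with no characteristic-time approximation. They concern long-run stability, and a healthy router may run for a very long time before it collapses.

## II. CCN Router with a Finite-Rate Link

Interests arrive as a Poisson process of rate $\rho$, called the *load*. Each is independently for object $i$ with probability $p_i$, where $p_1\ge p_2\ge\cdots$. With the remaining probability $\varepsilon=1-\sum_ip_i$, it is for a *one-time* object that is never requested again. Write
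$$\tau(k)=\varepsilon+\sum_{i>k}p_i,\qquad p(A)=\sum_{i\in A}p_i,$$
and assume $\tau(k)>0$ for all $k$. The Zipf law has $\varepsilon=0$ and $p_i=p_1i^{-\alpha}$ for all $i\ge1$.

The CS holds $C$ objects and starts full. A hit is answered at once. A miss adds an *entry* to the upstream queue, unless the router has a PIT and the queue already holds an entry for that object. Entries are served in order of arrival, with independent exponential service times of mean 1. When an entry is served, its Data arrives at the router. If the object is absent from the CS, it is inserted and another object is evicted.

A hit or a Data arrival *touches* its object. LRU keeps the $C$ most recently touched objects, so it evicts an object exactly when $C$ distinct others have been touched since that object's last touch. FIFO keeps the $C$ most recently inserted objects.

Let $Q(t)$ be the queue length, and let $m(t)$ be the probability that a request at time $t$ misses. Then $m(t)\ge\tau(C)$, and $m(t)$ changes only at service completions.

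The router is *stable* if the queue empties in finite expected time from every state. It is *unstable* if $Q(t)\to\infty$ almost surely from every state. Its *capacity* is the supremum of those $\rho$ such that it is stable at all smaller loads. Clearly a router with a PIT is unstable if $\rho\varepsilon>1$, and a router without one is unstable if $\rho\tau(C)>1$.

### A. Bounding the Upstream Load

**Theorem 1.** *Consider an LRU or FIFO router with a PIT and any popularity law. It is stable if $\rho\tau(k)<1-k/C$ for some $k<C$. Its long-run link utilization is at most $2\rho\tau(\lfloor C/2\rfloor)$.*

*Proof.* We adapt the phase counting of Sleator and Tarjan [13]. Call objects $1,\dots,k$ the head, and all others the tail. Consider an interval that starts with $n$ entries in the queue and contains $R$ tail requests. It contains at most $R+n$ tail touches.

Between two forwardings of the same object, that object is inserted and evicted. This requires touches of $C$ distinct other objects, of which at least $C-k$ are in the tail. Hence each object is forwarded at most
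$$1+\frac{R+n}{C-k}\tag{1}$$
times, and the total number of forwardings is at most
$$k+\frac{kn}{C-k}+\frac{C}{C-k}\,R.\tag{2}$$
Tail requests form a Poisson process of rate $\rho\tau(k)$. Under the stated condition, until the queue empties it is therefore dominated by a random walk with negative drift. Taking $k=\lfloor C/2\rfloor$ in (2) gives the utilization bound. ∎

The PIT column of the table follows by taking $k=\lfloor\sqrt C\rfloor$ when $\varepsilon>0$, and $k=\lfloor C/2\rfloor$ for Zipf laws.

### B. Bounding the Interest Aggregation Probability

**Theorem 2.** *In the setting of Theorem 1, let $k\le C/2$ and $\rho\tau(k)\le1/4$, and start with an empty queue. The long-run expected fraction of aggregated Interests is at most $(k+3\ln C+3)/(2C)$.*

*Proof.* Let $R[s,t]$ count tail requests, and let $S[s,t]$ count the points of the rate-1 Poisson process of potential service completions. Applying (2) to the current busy period gives
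$$Q(t)\le k+\sup_{s\le t}\,\bigl(2R[s,t]-S[s,t]\bigr).$$
As $s$ decreases, $(3/2)^{2R-S}$ is a supermartingale, because $\frac54\rho\tau(k)<\frac13$. Thus $\mathbb P(Q(t)\ge k+y)\le(2/3)^y$. For $x=k+\lceil3\ln C\rceil$, this gives $\mathbb P(Q(t)>x)\le1/C$.

By (1), each object is forwarded at a long-run rate of at most $1/(2C)$. Each entry spends expected time at most $x$ in the first $x$ positions of the queue. So each object is pending for a fraction of time at most $1/C+x/(2C)$. Averaging with weights $p_i$ proves the claim. ∎

This agrees with the finding of [2] that large caches leave little to aggregate. From now on the router has no PIT.

## III. A Method for the Analysis of Routers without a PIT

We look for stretches of the queue that more than reproduce themselves when served, whatever the rest of the system does. Two observations will be used repeatedly.

*Sealing.* The name in an entry affects nothing until the entry is served. We may therefore record only the CS content at the time of the miss, and draw the name when service completes. If the miss probability was $m$, each object $i$ that was then absent is drawn with probability $p_i/m$. We call such an entry *sealed*. Sealing does not change the law of $Q$, and all conditioning below is on histories in which sealed names are hidden.

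*Resetting.* Let $A$ and $B$ be disjoint finite sets of objects of positive popularity, with $|B|\le C$. From an empty queue, let $C$ distinct absent objects outside $A\cup B$ be requested and fetched, followed by the objects of $B$, with no other requests. Then $A$ is absent and $B$ is present. Any prescribed number of misses may follow before the next service completion. The probability of this scenario is bounded below uniformly in the initial CS content.

### A. Self-Reproducing Words

A *word* is a string of consecutive entries. Its *output* is the string of entries created during its service.

**Lemma 1.** *Let $\rho\ge1$. Suppose that certain words $u$ of length $|u|\le L$ are declared good and are given values $0<v(u)\le w|u|$. Assume the following.*

1. *Whenever a good word $u$ reaches the head of the queue, its output contains disjoint good words whose total value has conditional expectation at least $v(u)+1$.*
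2. *For each $x$, from any state with an empty queue, the queue later contains disjoint good words of total value at least $x$ with probability at least some $c_x>0$.*

*Then the router is unstable. Moreover, a queue containing disjoint good words of total value $x$ ever empties with probability at most $(2\rho wL)^2/x$.*

*Proof.* Mark the initial good words. Whenever a marked word has been served, mark the good words supplied by assumption 1. Let $V_i$ be the total value of the marked words in the queue after $i$ marked words have been served. The queue cannot empty while $V_i$ stays positive.

The number of requests during $L$ services has second moment at most $3\rho^2L^2$. Hence, until $V_i$ vanishes, $V_i\ge x+i+M_i$, where $M_i$ is a martingale whose increments have variance at most $(2\rho wL)^2$. Chow's form of the Hájek–Rényi inequality [14] states that
$$\mathbb P(\exists i:|M_i|\ge a_i)\le\sum_i\mathbb E(M_i-M_{i-1})^2/a_i^2$$
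for positive increasing $a_i$. Taking $a_i=x+i$ gives the stated bound.

Let $E$ be the event that the queue is nonempty at all sufficiently late times. By assumption 2 and the bound just proved, the conditional probability of $E$ is at least a fixed $c>0$ whenever the queue is empty. By Lévy's zero-one law, that conditional probability tends to 0 almost surely on the complement of $E$. Hence $\mathbb P(E)=1$. (A similar step appears in [11].)

Finally, a queue of length at most $n$ empties before the next request with probability at least $(1+\rho)^{-n}$. Arbitrarily late visits to $\{Q\le n\}$ would therefore force arbitrarily late visits to 0. Thus $Q(t)\to\infty$ almost surely. ∎

### B. Alternating Groups of Objects

Let $A$ and $B$ be disjoint nonempty sets of at most $C$ objects each, all of popularity at least $1/d$. The CS is in *phase $A$* if all of $A$ is absent and all of $B$ is present. Phase $B$ is defined symmetrically. Seal all entries, and call a word an *$A$-word* if all its entries were created in phase $A$.

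**Lemma 2.** *Suppose that $\rho m\ge g>1$ in both phases. Suppose that, given any history, the service of an $A$-word of length $n$ has a stopping time $\sigma$, measured from its start and capped at its end, with the following properties:*

- *$\mathbb E\sigma\le b$, where $b\ge1$;*
- *all of $B$ is absent after $\sigma$;*
- *the number $F$ of absence periods of objects of $A$ that extend beyond $\sigma$ during this service satisfies $\mathbb EF\le hn$.*

*Suppose that the same holds with $A$ and $B$ exchanged. If*
$$hd\le\frac{g-1}{8g}\quad\text{and}\quad hb\le\frac{(g-1)^2}{32g},\tag{3}$$
*then the router is unstable. With $L=\lceil32g^2b/(g-1)^2\rceil$, a backlog of at least $17\rho^2L^2$ consecutive entries created in one phase persists forever with probability at least $1/2$.*

*Proof.* Put $\Lambda=4gb/(g-1)$. The good words are the $A$-words and $B$-words of length $n\in(\Lambda,L]$, with value $n-\Lambda$.

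Serve a good $A$-word. Data for each object of $A$ arrives at rate at least $1/d$. The expected time spent outside phase $B$ after $\sigma$ is therefore at most $d\,\mathbb EF$. So the number $X$ of entries created in phase $B$ after $\sigma$ satisfies
$$\mathbb EX\ge g(n-b-dhn).$$
These entries form at most $1+F$ strings, which we cut into at most $1+F+X/L$ words of length at most $L$. Discarding words of length at most $\Lambda$ can only raise the total value. The expected gain in value is thus at least
$$\bigl[g(1-\Lambda/L)(1-dh)-1-\Lambda h\bigr]n-gb.$$
Each of $g\Lambda/L$, $gdh$ and $\Lambda h$ is at most $(g-1)/8$. Hence the gain is at least $(g-1)\Lambda/2-gb=gb\ge1$.

Resetting supplies assumption 2, so Lemma 1 applies with $w=1$. A word of length $L$ has value at least $L/2$, which gives the last claim. ∎

## IV. Capacity Evaluation

We first prove a square-root bound for LRU by following the most popular object alone. We then show that two groups of objects can hold the capacity to a constant. Last, we prove a stability bound that matches both results in the extreme cases.

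### A. A Square-Root Law for LRU

**Theorem 3.** *Fix $\delta>0$ and a popularity law that satisfies either*

*(a) $0<\varepsilon\le p_1/10$, or*

*(b) it is Zipf with $1<\alpha\le1.3$.*

*For all sufficiently large $C$, the LRU router without a PIT is unstable at every load with*
$$\rho^2\,\tau(C)\,\bigl(p_1+\tau(C+1)\bigr)\ge1+\delta.$$

We have no control over objects other than 1, so the proof rests on a dichotomy. While object 1 is present, either the other objects miss often enough to lengthen the queue, or their misses form a stretch rich in distinct names. Such a stretch later evicts object 1.

*Proof.* Put $m_0=\tau(C)$ and $m_1=p_1+\tau(C+1)$. Then $m\ge m_0$ always, and $m\ge m_1$ while object 1 is absent. We may assume $\rho m_0\le1$. Let $\gamma=\min(\delta/4,1/10)$ and $w=(1+\gamma)/(\rho m_0)>1$. Since $(1+\gamma)^2/(1-\gamma)\le1+4\gamma$, the hypothesis gives
$$(1-\gamma)\rho m_1\ge(1+\gamma)w.\tag{4}$$
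Define
$$q_1=\prod_{l=0}^{C-1}\frac{\rho\,\tau(C+l)}{2+\gamma},\qquad q_2=(1+\rho p_1)^{-C},\qquad M=\Bigl\lceil\frac{\ln(1/\gamma)}{q_2}\Bigr\rceil,\qquad b=\frac{M}{q_1}.$$

*Step 1: Values.* Seal the entries created while object 1 is absent, and call the others *open*. No open entry is for object 1. Within a word:

- a *run* is a maximal string of sealed entries or of open entries;
- a *block* is a string of $C$ consecutive open entries with distinct names;
- an open entry is *primed* if $M$ disjoint blocks precede it in its run.

Primed entries have weight $w$, and all others have weight 1. Set
$$\Lambda=8b/\gamma,\qquad\Lambda'=32\Lambda/\gamma,\qquad L=\lceil16\rho\Lambda'/\gamma\rceil.$$
A word with total weight $W$ and $N$ runs has value
$$v=W-\Lambda N-\Lambda'.$$
It is good if its length is at most $L$ and $v>0$. A word of $L$ sealed entries is good, so resetting supplies assumption 2 of Lemma 1.

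Now serve a good word of length $n\le W$. Its output has $X$ entries, where $\mathbb EX\le\rho n$. Cut the output into consecutive words of length $L$, the last possibly shorter, and let $W'$ be their total weight.

Divide the service interval into $J$ *sessions*, starting a new one whenever object 1 is inserted or evicted or an output word becomes full. The output words have at most $J$ runs in total.

*Step 2: The weight of the output.* Call a moment *deficient* if object 1 is present, an entry created now would not be primed, and $\rho m<1+\gamma$. At every other moment, weight is produced at rate at least $1+\gamma$. This follows from (4) when object 1 is absent, and from $w\rho m_0=1+\gamma$ when new entries are primed.

To bound the deficient time, start an *attempt* at each deficient moment at which none is in progress. An attempt succeeds once it has seen $C$ misses with distinct names. It fails at a repeated name or at a service completion.

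The set of cached objects does not change during an attempt, so misses and completions have total rate below $2+\gamma$. After $l$ misses, new names miss at rate at least $\rho\tau(C+l)$. An attempt therefore succeeds with probability at least $q_1$, and its expected duration is at most 1.

At most $M$ successful attempts start in any session, since $M$ completed blocks make the later entries of that session primed. The expected deficient time is thus at most $(M/q_1)\,\mathbb EJ=b\,\mathbb EJ$.

Next consider a primed entry of the word being served. With probability $q_2$, independently over disjoint blocks, no request for object 1 arrives while a given block is served. In that event object 1 is absent at the end of the block and for the rest of the run. So it is absent throughout the service of the primed entry with probability at least $1-(1-q_2)^M\ge1-\gamma$. By (4), that service produces expected weight at least $(1+\gamma)w$.

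Summing over primed and unprimed entries gives
$$\mathbb EW'\ge(1+\gamma)W-2b\,\mathbb EJ.\tag{5}$$

*Step 3: The number of sessions.* Call an eviction of object 1 a *defect* if both it and the preceding touch of object 1 occur during the service of the same sealed run. Let $F$ count the defects, and let $h$ be a constant with $\mathbb EF\le hn$ for every word and history.

Group each open run with the sealed run that follows it, if any. An initial sealed run forms its own group. There are at most $N/2+1$ groups. After the first eviction of object 1 within a group, that object can return only through Data from the group's sealed run. Every further eviction in the group is then a defect.

Object 1 is therefore evicted at most $N/2+1+F$ times, and inserted at most once more than that. So $J\le N+4+2F+X/L$, and
$$\mathbb EJ\le N+4+2hW+\rho W/L.\tag{6}$$

*Step 4: The gain in value.* There are at most $1+X/L$ output words, and discarding those of nonpositive value can only raise their total value. By (5) and (6), the expected gain is at least
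$$\gamma W-2bN-(\Lambda+2b)\Bigl(4+2hW+\frac{\rho W}{L}\Bigr)-\frac{\Lambda'\rho W}{L}.$$
Since $v>0$, we have $N\le W/\Lambda$ and $W\ge\Lambda'$. Also $\Lambda+2b\le2\Lambda$. Our choice of constants gives
$$2bN\le\frac{\gamma W}4,\qquad8\Lambda\le\frac{\gamma W}4,\qquad\frac{(2\Lambda+\Lambda')\rho}{L}\le\frac\gamma8.$$
If in addition
$$hb\le\gamma^2/256,\tag{7}$$
then $4\Lambda h\le\gamma/8$, and the gain is at least $\gamma W/4\ge1$. By Lemma 1, it only remains to prove (7).

*Step 5: The defect rate.* Suppose that object 1 is touched during a sealed run, and let $S$ be the CS content just afterwards. Let $P$ bound the conditional probability that $C$ distinct other objects are touched before both the next request for object 1 and the end of the run. Object 1 is touched at rate at most $1+\rho p_1$, so we may take $h=(1+\rho p_1)P$.

Sealed entries were created with $m\ge p_1$, and an object outside $S$ must first be touched by Data. The first touch of object $l$ therefore has intensity at most
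$$r_l=\rho p_l\mathbf 1_{\{l\in S\}}+p_l/p_1.$$
One-time objects are touched at total rate at most $r_*=\varepsilon/p_1$.

The probability that the next new touch is of $l$ and precedes the next request for object 1 is at most $r_l/(\rho p_1)$. We multiply $C$ such bounds and sum over the sequences in which only the symbol $*$ may repeat. The sum is
$$\frac{C!}{(\rho p_1)^C}\,[z^C]\;e^{zr_*}\prod_{l\ne1}(1+zr_l),$$
where $[z^C]$ extracts a coefficient. Since $|S|=C$, for any $z>0$ we may take
$$P=\frac{C!\,e^{z\varepsilon/p_1}}{(z\rho p_1)^C}\prod_{l=1}^{C}(1+z\rho p_l)\prod_{l\ge1}\Bigl(1+\frac{zp_l}{p_1}\Bigr).\tag{8}$$

*Step 6: Verifying (7).* We have $b\le2\ln(1/\gamma)/(q_1q_2)$, and $\rho\le1/\tau(C)$ is at most polynomial in $C$. It suffices to show that $P/(q_1q_2)$ is exponentially small in $C$. The estimates below are uniform over the loads under consideration.

In case (a), we have $\rho\le1/\varepsilon$. Also $\rho p_1\ge3$ for large $C$, because $p_1^2/(\varepsilon(p_1+\varepsilon))\ge100/11$. Take $z=Cp_1/\varepsilon$ in (8). For any constant $c$, dominated convergence gives $\sum_l\ln(1+cCp_l)=o(C)$. Hence
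$$P\le\Bigl(\frac{\varepsilon}{\rho p_1^2}\Bigr)^Ce^{o(C)}.$$
Using $\tau\ge\varepsilon$ in $q_1$, we obtain
$$\frac{P}{q_1q_2}\le\Bigl(\frac{(2+\gamma)(1+\rho p_1)}{(\rho p_1)^2}\Bigr)^Ce^{o(C)}\le0.94^Ce^{o(C)}.$$

In case (b), $\kappa=1/(\rho p_1)$ tends to 0. Take $z=C^\alpha\sqrt\kappa$, so that $z\rho p_l\ge\kappa^{-1/2}$ for $l\le C$. The first product in (8) is then at most $(1+\sqrt\kappa)^C(z\rho p_1)^C(C!)^{-\alpha}$. The logarithm of the second is at most
$$\int_0^\infty\ln(1+zx^{-\alpha})\,dx=O(z^{1/\alpha})=o(C).$$
Thus $P\le(C!)^{1-\alpha}e^{o(C)}$. From $\tau(n)\ge p_1(n+1)^{1-\alpha}/(\alpha-1)$ we get
$$q_1q_2\ge\Bigl(\frac{(2C)!}{C!}\Bigr)^{1-\alpha}\bigl((\alpha-1)(2+\gamma)(1+\kappa)\bigr)^{-C}.$$
Since $\binom{2C}{C}\le4^C$ and $\alpha\le1.3$,
$$\frac{P}{q_1q_2}\le\bigl(4^{\alpha-1}(\alpha-1)(2+\gamma)\bigr)^Ce^{o(C)}\le0.96^Ce^{o(C)}.$$
This proves (7) in both cases. ∎

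### B. Collapse to a Constant Capacity

In the cycle behind Theorem 3, the queue may shrink while object 1 is present. If two groups of objects take turns being absent, it grows in both halves of the cycle.

**Theorem 4.** *For each $\varepsilon\in(0,1)$ and $\delta>0$ there is a constant $c$ with the following property. Let $K\ge2$ be even, let $p_1=\dots=p_K=(1-\varepsilon)/K$, and let $C\ge cK\ln K$. Then the LRU router without a PIT is unstable at every load $\rho\ge2(1+\delta)/(1+\varepsilon)$.*

*Proof.* We may assume $\rho\le1/\varepsilon$. Split the popular objects into halves $A$ and $B$. In either phase the miss probability is $\bar m=(1+\varepsilon)/2$, so we may take $g=\rho\bar m\ge1+\delta$. Put $p=(1-\varepsilon)/K$, $y=p/\varepsilon$ and $d=1/p$.

While an $A$-word is served, Data arrivals form independent Poisson streams. Their rate is $p/\bar m$ for each object of $A$ and $\varepsilon/\bar m$ for one-time objects. There is no Data for $B$.

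Let $\sigma$ be the first time by which all of $B$ is absent and each object of $A$ has received Data. An object of $B$ is absent once $C$ one-time Data arrive with no request for it in between. In each interval between its requests this has probability $(1+gy)^{-C}$. By Wald's identity, the expected wait is at most $(1+gy)^C/(\rho p)$. Summing over objects, we may take
$$b=2K(1+gy)^C/p\ge d.$$

An absence period of $j\in A$ that extends beyond $\sigma$ begins after a touch of $j$ during this word. It requires at least $C-K$ one-time Data before the next touch of $j$. While present, $j$ is touched at rate $\rho p+p/\bar m$. The probability per touch is therefore at most $(1+(g+1)y)^{-(C-K)}$, and we may take
$$h=(\rho+2)\bigl(1+(g+1)y\bigr)^{-(C-K)}.$$

Using $x/(1+x)\le\ln(1+x)\le x$, we find
$$\ln\frac{(1+gy)^C}{(1+(g+1)y)^{C-K}}\le-\frac{Cy}{1+(g+1)y}+K(g+1)y\le-c_1\frac CK+c_2.$$
Here $c_1,c_2>0$ depend only on $\varepsilon$, because $Ky=(1-\varepsilon)/\varepsilon$ and $g\le1/\varepsilon$. Hence $hd\le hb=O(K^{2-c_1c})$. For large $c$, condition (3) holds for all $K\ge2$, and Lemma 2 applies. ∎

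Under FIFO replacement, hits do not prolong an object's stay in the CS, and no symmetry between the groups is needed.

**Theorem 5.** *Take any popularity law with $p_2>0$, let $C\ge32/p_2^2$, and put $D=\tau(\lfloor C/2\rfloor)/\tau(3C)$. The FIFO router without a PIT is unstable at every load $\rho\ge768D/p_2^2$. In particular, for each Zipf law with $\alpha>1$, its capacity is bounded as $C\to\infty$.*

*Proof.* Apply Lemma 2 with $A=\{1\}$, $B=\{2\}$, $g=\rho p_2\ge2$ and $d=1/p_2$. The following argument is unchanged when $A$ and $B$ are exchanged.

Serve an $A$-word. Until $2C$ distinct names have arrived, each Data arrival carries a new name with probability at least $\tau(3C)$. Once they have arrived, at least $C$ insertions have occurred, so the initial CS content has been evicted and $B$ is absent. Let $\sigma$ be the next arrival of Data for the object of $A$. Then
$$\mathbb E\sigma\le\frac{2C}{\tau(3C)}+\frac1{p_2}\le\frac{3C}{\tau(3C)}=:b.$$

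Each later eviction of that object follows its own $C$ insertions of distinct objects during this word. At least $C/2$ of these objects lie outside $\{1,\dots,\lfloor C/2\rfloor\}$. Data for such objects arrives at rate at most $\tau(\lfloor C/2\rfloor)/p_2$. So we may take $h=2\tau(\lfloor C/2\rfloor)/(Cp_2)$.

Now $hd\le1/16$ and $hb=6D/p_2\le g/128$. Since $g\ge2$, these imply (3). For Zipf laws, $D\to6^{\alpha-1}$. ∎

In Theorem 4 with $C=O(K\ln K)$, and in Theorem 5 with a Zipf law and a fixed load, $b$ is polynomial in $C$. By Lemma 2, a backlog of polynomial size accumulated in one phase then has probability at least $1/2$ of never clearing.

### C. A Matching Stability Bound

Under LRU, a popular object that is absent when an entry is created is almost always present when that entry is served. This limits the growth of the queue over two passes. Define
$$\Gamma_k=\max_{A\subseteq\{1,\dots,k\}}\bigl(\tau(k)+p(A)\bigr)\bigl(1-p(A)\bigr)\le\frac{(1+\tau(k))^2}{4}.$$

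**Theorem 6.** *For any popularity law, the LRU router without a PIT is stable if, for some integers $k\ge1$ and $1\le s<C$,*
$$\theta:=\rho^2\Bigl(\Gamma_k+\frac ks+\frac{\rho s}{C-s}\Bigr)<1.$$

*Proof.* No entries are sealed in this proof. Start with $n$ entries. Let $U$ be their output, and let $U'$ be the output of $U$. Then $\mathbb E|U|\le\rho n$.

For $e\in U$, let $A_e$ be the set of objects among $1,\dots,k$ that were absent when $e$ was created. The miss probability during the service of $e$ is at most
$$1-p(A_e)+\sum_{j\in A_e}p_j\,\mathbf 1\{j\text{ is absent while }e\text{ is served}\}.\tag{9}$$
While the absent set is $A$, entries are created at rate at most $\rho(\tau(k)+p(A))$. Hence
$$\mathbb E\sum_{e\in U}\bigl(1-p(A_e)\bigr)\le\rho\Gamma_kn.$$

For $j\in A_e$, call the pair $(e,j)$ *covered* if one of the (at most) $s$ entries of $U$ just before $e$ is for $j$. For a covered pair, $j$ can be absent during the service of $e$ only if at least $C-s$ requests arrive while those entries are served. By Markov's inequality, this has probability at most $\rho s/(C-s)$. Covered pairs therefore contribute at most $\rho^2ns/(C-s)$ to the expected sum of (9).

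An entry created while $j$ is absent is for $j$ with conditional probability at least $p_j$. So the expected contribution of the uncovered pairs $(e,j)$ is at most the expected number of entries of $U$ for $j$ with no entry for $j$ among the previous $s$ entries of $U$. There are at most $1+|U|/s$ such entries.

Summing over $j\le k$ and multiplying by $\rho$ yields
$$\mathbb E|U'|\le\theta n+\rho k.$$
The two passes take expected time at most $(1+\rho)n$, and they leave $|U'|$ entries in the queue. For $n>n_0:=2\rho k/(1-\theta)$, the queue thus falls by at least $(1-\theta)n/2$ in expectation. By optional stopping, it reaches $\{Q\le n_0\}$ in expected time $O(n)$. From there it empties before the next request with probability at least $(1+\rho)^{-n_0}$. All these bounds are uniform in the state, which proves stability. ∎

**Corollary 1.** *For the LRU router without a PIT, the following hold as $C\to\infty$.*

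1. *If $p_1=1-\varepsilon$ and $0<\varepsilon\le1/11$, the capacity tends to $1/\sqrt\varepsilon$.*
2. *For the laws of Theorem 4 with fixed $\varepsilon$ and $C/(K\ln K)\to\infty$, the capacity tends to $2/(1+\varepsilon)$.*
3. *For every fixed law, the capacity is at least $2/(1+\varepsilon)-o(1)$.*

*Proof.* Apply Theorem 6 with $s=\lceil\sqrt{kC}\rceil$, taking $k=1$, $k=K$ and $k=\lfloor\sqrt C\rfloor$ respectively. In the first case $\Gamma_1=\varepsilon$. The upper bounds are Theorems 3 and 4. ∎

Among laws with a given $\varepsilon$, those of Theorem 4 are therefore asymptotically the worst for LRU. The capacity is what it would be if exactly half of the hits were lost.

**Corollary 2.** *Take a Zipf law and the load $\rho=C^\beta$. Assume either LRU with $1<\alpha\le1.3$ and $(\alpha-1)/2<\beta<\alpha-1$, or FIFO with $\alpha>1$ and $0<\beta<\alpha-1$. For large $C$, the router with a PIT is stable, and both its link utilization and its aggregated fraction tend to 0. For large $C$, the router without a PIT is unstable.*

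*Proof.* Some $k=O(C^{\beta/(\alpha-1)})=o(C)$ satisfies $\rho\tau(k)\le1/4$. Apply Theorems 1 and 2 with this $k$, and then Theorem 3 or Theorem 5. ∎

## V. Final Remarks and Conclusions

We studied Interest aggregation when download delays arise from queueing on the upstream link. For the popularity laws specified above, we showed that: (1) with a PIT, a large cache gives a large capacity, and little is aggregated at moderate utilization; (2) without a PIT, the capacity of LRU is at most of the order of the square root of the ideal caching gain $1/\tau(C)$; (3) it can be below twice the link rate however large the cache; and (4) under FIFO replacement, it is bounded for every Zipf exponent above 1. The fraction of aggregated Interests therefore cannot by itself decide whether aggregation is dispensable. The results do not single out the PIT as a data structure, since Theorem 1 needs only that duplicates be kept out of the upstream queue.

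The results have several limits. They concern one router with exponential service times, an unlimited buffer and no Interest timeouts. They give no useful bound on the time to collapse from an empty queue. The words used in Theorem 3 are at least exponentially long in $C$, and polynomial backlogs are established only in the cases noted after Theorem 5. The order of the LRU capacity under Zipf popularity remains open: for $1<\alpha\le1.3$ it lies between a constant and $C^{(\alpha-1)/2}$, and Theorem 3 does not cover larger exponents. Finally, we prove no loss of capacity for the finite catalog with exponent 0.8 evaluated in [2]. The loss appears at high hit ratios, where aggregation is rarest in normal operation.
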